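# When Interactions Pay: Three Thresholds for a Gaussian Skill Ecosystem

Claude

*Autonomous unpublished manuscript*

## Abstract

SkillSmith (Wei et al., 2026) divides an agent's context window among interacting skills by replicator dynamics. We ask when the interactions are worth anything, and what they do to the dynamics. We study its fixed-model continuous dynamics for $n\to\infty$ skills of equal cost, with a window of fixed size $k$ times that cost. Main effects and interactions are independent centered Gaussians with variances $\tau_u^2$ and $\tau_\beta^2$. The answers depend on $r=k\tau_\beta^2/\tau_u^2$ and hold with high probability. We give a variational formula for the leading term of the optimal utility and show that interactions raise it exactly when $r>1$. For every such $r$, there are at least a power of $n$ stable equilibria. For $r<1/2$, one equilibrium attracts every interior trajectory and keeps about $2k(1-r)\log n$ skills. For $r<2$, every uninvadable equilibrium keeps $\Theta(\log n)$ skills. For $r>2$, coalitions of bounded size can shut out the entire library. Uniqueness for $1/2\le r\le1$ remains open. *In this model, a window large enough to profit from interactions is large enough to have many attractors.*

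## 1 Introduction

An agent's skill library can be far larger than its context window. SkillSmith (Wei et al., 2026) treats the window as a resource for which skills compete. A skill's activation probability saturates as its share grows, and utility includes a term for every pair of skills. Tool extraction makes skills cheaper, which in effect enlarges the window.

Wei et al. prove that utility never decreases along the continuous dynamics, and that lower costs never decrease the optimum. Three questions remain.

① **What are interactions worth?** There are $\binom n2$ of them to estimate. A rule that reads only the $n$ main effects might do as well.

② **Is the optimum reached?** Ascent permits many local maxima, and extraction changes the landscape being climbed.

③ **How many skills survive?** The experiments credit the ecosystem with limiting library growth. The budget alone does not explain this, since shares can be arbitrarily small.

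We study these questions for equal-cost skills with Gaussian effects, following the prior that SkillSmith uses for estimation. The window is fixed and $n\to\infty$. The table summarizes what holds with high probability. The *blind rule* ignores all interactions, and $\gamma>0$ depends on the parameters.

| Range | Optimum, at leading order | Stable equilibria | Survivors per equilibrium |
|---|---|---|---|
| $r<1/2$ | equals the blind rule | one | $\sim2k(1-r)\log n$ |
| $1/2\le r\le1$ | equals the blind rule | not determined | $\Theta(\log n)$ |
| $1<r<2$ | beats the blind rule | at least $n^\gamma$ | $\Theta(\log n)$ |
| $r>2$ | beats the blind rule | at least $n^\gamma$ | $O(\log n)$; bounded for some |

**Contributions.** ① We compute the leading term of the optimum and find the exact point at which interactions start to raise it. ② We prove global convergence for $r<1/2$ without concavity, and multistability for all $r>1$. ③ We prove a logarithmic carrying capacity, with an exact constant for $r\le1/2$ and a sharp threshold for bounded coalitions at $r=2$. Appendix A contains the proofs, and Appendix B discusses earlier work.

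## 2 Problem Setup

### 2.1 One Window, Many Skills

Each of $n$ skills costs $c$ tokens, and the window holds $C$ tokens. Put $k=C/c$. The shares $y_0,\dots,y_n$ sum to one, with $y_0$ left unused. Write $t_i=ky_i$, so allocations range over $\Delta=\{t\ge0:\sum_it_i\le k\}$. The model of Wei et al. is

$$p_i=1-e^{-t_i},\qquad U(t)=\sum_iu_ip_i+\sum_{i<j}\beta_{ij}p_ip_j,\qquad g_i=u_i+\sum_{j\ne i}\beta_{ij}p_j,$$

where $\beta$ is symmetric with zero diagonal. Shares obey $\dot y_i=y_i(f_i-\bar f)$, with $f_i=ke^{-t_i}g_i$, $f_0=0$ and $\bar f=\sum_iy_if_i$.

An **equilibrium** will mean a stationary point that no absent type can invade, that is, a KKT point of $U$. Thus, for some $\lambda\ge0$,

$$g_i=\lambda e^{t_i}\ \text{ if }t_i>0,\qquad g_i\le\lambda\ \text{ if }t_i=0,\qquad \lambda\Big(k-\sum_it_i\Big)=0.\tag{1}$$

Its **survivors** are the skills with $t_i>0$. It is **stable** if it is locally asymptotically stable.

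### 2.2 A Gaussian Library

Let $u_i\sim N(0,\tau_u^2)$ and $\beta_{ij}\sim N(0,\tau_\beta^2)$, $i<j$, be independent, with both variances positive. SkillSmith places the first prior on main effects that include a correction for co-retrieval. We place it directly on $u_i$.

Scaling all effects by a common factor only changes the units of utility and time. We therefore set $\tau_\beta=1$ and write

$$a=\tau_u/\tau_\beta,\qquad r=k/a^2,\qquad L=\log n,\qquad \Lambda=\sqrt{2L}.$$

**Throughout, $k$ and $a$ are fixed and $n\to\infty$.** We write w.h.p. for "with probability tending to one". For an allocation, put $P=\sum_ip_i$, $Q=\sum_ip_i^2$ and $\sigma^2=a^2+Q$.

The **blind rule** divides the window equally among the $\lceil L\rceil$ skills with the largest $u_i$. Its utility is $(ka+o(1))\Lambda$ w.h.p.

## 3 Three Thresholds

### 3.1 Pricing Context: Cores and Clouds

A *pattern* on $[m]$ is a real array $x=(x_i,x_{ij})_{i<j}$. Its information on $A\subseteq[m]$ is

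$$I_x(A)=\sum_{i\in A}x_i^2+\sum_{i<j\text{ in }A}x_{ij}^2 .$$

Call $x$ *admissible* if $I_x(A)\le|A|$ for all $A$. For $t\in\mathbb R^m_{\ge0}$ with $\sum_it_i\le k$, define

$$V(x,t)=a\sum_ix_ip_i+\sum_{i<j}x_{ij}p_ip_j+\Big(k-\sum_it_i\Big)\sqrt{a^2+Q}.$$

Let $\Psi(k,a)$ be the supremum of $V$ over $m\ge0$, admissible $x$ and such $t$. The first two terms describe a core of $m$ skills. The last describes a cloud of skills with tiny shares, chosen to complement the core.

**Theorem 3.1 (value of context).** *We have $\max_\Delta U/\Lambda\to\Psi(k,a)$ in probability.*

1. *If $r\le1$, then $\Psi=ka$.*
2. *If $r>1$, then $\Psi>ka$. If also $k\ge1$, then $k^{3/2}/8\le\Psi\le k^{3/2}$.*

A core of one skill already shows the threshold. Taking $m=1$, $x_1=1$ and a small share $t$ gives

$$V=ka+\tfrac a2(r-1)t^2+O(t^3).\tag{2}$$

The skill loses utility through saturation, but lets the cloud be selected for its interactions with that skill. The theorem says that no larger core does better when $r\le1$.

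### 3.2 Reaching the Optimum: Attractors

**Theorem 3.2 (one attractor or many).**

1. *If $r<1/2$, then w.h.p. there is exactly one equilibrium. It maximizes $U$ and attracts every trajectory that starts with all shares positive.*
2. *If $r>1$, there is $\gamma>0$ such that w.h.p. there are at least $n^\gamma$ stable equilibria.*

Part 1 does not come from concavity. The Hessian of $U$ at zero has an eigenvalue near $2\sqrt n$. Part 2 holds because a rare core is valuable at a large share but unprofitable at a small one, which creates barriers between different cores.

### 3.3 Counting Survivors: Carrying Capacity

**Theorem 3.3 (survivors).** *There are $K_0,\gamma>0$, depending on $k$ and $a$, such that w.h.p. the number $m$ of survivors of every equilibrium satisfies the following.*

1. *For every $r$, $m\le K_0\log n$.*
2. *If $r<2$, then $m\ge\gamma\log n$.*
3. *If $r\le1/2$, then $m=(2k(1-r)+o(1))\log n$, uniformly over equilibria.*
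4. *If $1/2<r<1$, then $|m/\log n-2k(1-r)|\ge\gamma$.*

Part 4 shows that the formula in part 3 stops holding exactly at $r=1/2$.

### 3.4 Shutting Out the Library: Coalitions

**Theorem 3.4 (lock-in).** *Let $r>2$ and $\varepsilon>0$. For every sufficiently large fixed $m$, there is $\gamma>0$ such that w.h.p. at least $n^\gamma$ stable equilibria have exactly $m$ survivors and utility within $\varepsilon\Lambda$ of $ka\Lambda$.*

Together with Theorem 3.3(2), this makes $r=2$ the threshold for equilibria of bounded size.

## 4 Consequences for Tool Extraction

Suppose extraction lowers the common cost from $c$ to $c'$ and leaves the effects unchanged. Both $k$ and $r$ are multiplied by $c/c'$.

**Returns to context.** The leading term of the optimum is proportional to $k$ while $r\le1$. It has order $k^{3/2}$ once $r,k\ge1$.

**Loss of global convergence.** If the probability of global convergence does not tend to zero, then $r\le1$ by Theorem 3.2. The blind rule is then optimal at leading order by Theorem 3.1.

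**Costly traps.** For $r>2$ and $k\ge1$, the coalitions earn essentially the blind value. The optimum exceeds that value by a factor of at least $\max\{\Psi/(ka),\sqrt r/8\}>1$. Any cost reduction by a factor above four takes a suitable $r<1/2$ into this regime.

## 5 Conclusion and Limitations

In a large Gaussian library with equal costs, one ratio governs the value of interactions and the structure of equilibria. The survivor count changes its law at $r=1/2$. Interactions pay beyond $r=1$, and bounded coalitions appear beyond $r=2$.

**Limitations.** We do not determine the number of attractors for $1/2\le r\le1$, or whether bounded coalitions exist at $r=2$. We do not estimate basin sizes, so traps need not be reached from a typical start. The constants rely on Gaussian tails, and the limits may be slow because the large parameter is $\log n$. The results concern the allocation surrogate. They do not cover unequal costs, sampled updates or measured task scores.

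## AI Use Statement

An AI system wrote this paper, including its proofs. No experiments were run.

## A Theoretical Analysis

### A.1 Setup and Generic Equilibria

The letter $K$ denotes constants depending only on $k$ and $a$, which may change between lines. Write $\phi,\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

We use two standard Gaussian inequalities (see Adler and Taylor, 2007).

- **Sudakov–Fernique.** Of two centered Gaussian processes, the one whose increments have smaller variances has the smaller expected supremum.
- **Concentration.** An $\ell$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance proxy $\ell^2$. In particular, it exceeds its mean, or its median, by $s$ with probability at most $e^{-s^2/2\ell^2}$. A supremum of linear forms with variances at most $v$ is $\sqrt v$-Lipschitz.

Since $t_i\ge p_i+p_i^2/2$, we have $P\le\sum_it_i-Q/2$ and $Q\le P\le k$. W.h.p.,

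$$\max_i|u_i|\le(1+o(1))a\Lambda,\qquad\max_{i,j}|\beta_{ij}|\le2\Lambda.\tag{3}$$

On this event, $U/\Lambda$ is $K$-Lipschitz in the $\ell_1$ norm.

For a support $S$ of size $m$, let $D=\operatorname{diag}(e^{-t_i})_{i\in S}$. Let $H$ be the compression of $\lambda I-D\beta_SD$ to $\mathbf 1^\perp$. At an equilibrium with $\lambda>0$, $H$ is minus the Hessian of $U$ on its face. For $m=1$, $H$ is empty, positive definite and of determinant one.

Consider the map

$$(t,\lambda)\mapsto\lambda e^t-\beta_Sp,\qquad t\in(0,\infty)^S,\quad\textstyle\sum_it_i=k.\tag{4}$$

Its differential is $D^{-1}[(\lambda I-D\beta_SD)\,dt+\mathbf 1\,d\lambda]$. In coordinates $(t_1,\dots,t_{m-1},\lambda)$, its absolute Jacobian is therefore $e^km|\det H|$.

**Lemma A.1 (generic equilibria).** *Almost surely, every interior trajectory converges to an equilibrium. Almost surely, an equilibrium with $\lambda>0$ is stable if $H\succ0$, and this holds if it is a local maximizer. W.h.p., every equilibrium has $a\Lambda/2\le\lambda\le2(a+k)\Lambda$.*

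*Proof.* At a stationary point with support $S$, the vector $u_S$ equals either the map (4), with $\lambda\in\mathbb R$, or $-\beta_Sp$. By Sard's theorem, $u_S$ is almost surely a regular value of both maps. Hence stationary points are countable, and $\det H\ne0$ at those solving (4). Each outside $u_j$ is independent and continuously distributed, so almost surely $g_j\ne\lambda$ for $j\notin S$.

Wei et al. (Theorem A.2 and Proposition A.3) prove that limit points are stationary, and that the limit of a convergent interior trajectory satisfies (1). An $\omega$-limit set is connected. Being countable here, it is a single point.

At an equilibrium with $\lambda>0$, the linearization is block triangular. Each absent type, including slack, contributes the negative eigenvalue $f_j-\bar f$. The remaining block is a positive definite matrix times $-H$. Thus $H\succ0$ gives stability. At a local maximizer, $H$ is positive semidefinite and nonsingular.

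The upper bound on $\lambda$ follows from (1) and (3). For the lower bound, let $A$ contain the $N=\lceil L\rceil$ largest main effects. W.h.p. these all exceed $(1-o(1))a\Lambda$. Since $A$ is independent of $\beta$, w.h.p. also $|N^{-1}\sum_{j\in A}\beta_{ji}|\le2$ for every $i$. Averaging $g_j\le\lambda e^{t_j}$ over $A$ gives $(1-o(1))a\Lambda-2k\le\lambda(1+e^k/N)$. ∎

### A.2 Rare Patterns

The pattern of a tuple of skills is $x_i=u_i/(a\Lambda)$, $x_{ij}=\beta_{ij}/\Lambda$. Write $I(A)$ for the information of a set of skills. Call a pattern *strictly admissible* if $I_x(A)<|A|$ for every nonempty $A$. The next lemma is a weighted form of the small-subgraph argument (Bollobás, 1981).

**Lemma A.2 (finding patterns).** *Fix $m\ge1$ and $s,\zeta>0$.*

1. *The expected number of $m$-sets with $I(A)\ge s$ is at most $n^{m-s+o(1)}$.*
2. *Let $x$ be strictly admissible, and fix $m$ disjoint groups of $n'=\lfloor n/2m\rfloor$ skills. Let $\mathcal N$ count tuples, with one skill from each group, whose pattern is entrywise within $\zeta$ of $x$. Then $\mathbb E\mathcal N\ge n^\gamma$ for some $\gamma>0$ and large $n$, and $\mathcal N/\mathbb E\mathcal N\to1$ in probability.*

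*Proof.* Part 1 holds because $2L\,I(A)$ is chi-square with a fixed number of degrees of freedom.

For part 2, the entries indexed within $A\subseteq[m]$ match with probability $\pi_A\ge n^{-I_x(A)-o(1)}$. Thus $\mathbb E\mathcal N=(n')^m\pi_{[m]}$ grows polynomially. Two tuples agreeing exactly on $A$ both match with probability $\pi_{[m]}^2/\pi_A$. Hence

$$\frac{\operatorname{Var}\mathcal N}{(\mathbb E\mathcal N)^2}\le\sum_{A\ne\emptyset}\frac1{(n')^{|A|}\pi_A}\longrightarrow0.\qquad∎$$

We will repeatedly split the utility along a fixed set $A$ with fixed shares $t_A$:

$$U=U_A+U'.\tag{5}$$

Here $U_A$ contains the terms inside $A$. The term $U'$ is the utility of the remaining library with main effects $u_j+\sum_{i\in A}\beta_{ji}p_i$. That library is again Gaussian, with $a^2$ replaced by $a^2+|p_A|^2$. It is independent of the pattern of $A$.

**Lemma A.3 (building an allocation).** *Fix admissible $x$ on $[m]$, feasible $t$ and $\zeta>0$. W.h.p. some allocation has utility at least $(V(x,t)-\zeta)\Lambda$ and gives shares $t$ to a tuple whose pattern is within $\zeta$ of $x$.*

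*Proof.* Shrink $x$ slightly to make it strictly admissible. Lemma A.2 finds a close match in the first half of the library. Given that half, the modified main effects (5) in the second half are independent $N(0,\sigma^2)$ variables.

Divide the remaining budget $T=k-\sum_it_i$ equally among the $N=\lceil L\rceil$ largest of them. They contribute $(1-o(1))T\sigma\Lambda$. Their mutual interactions are independent of the selection, and contribute a centered term of variance at most $k^4/N^2$. ∎

### A.3 The Optimal Utility

**Lemma A.4 (diffuse allocations).** *In a library of at most $n$ skills with main-effect variance $w$,*

$$\mathbb E\sup\Big\{U:\ p\ge0,\ \sum_ip_i\le T,\ |p|^2\le q\Big\}\le T\sqrt{w+q}\,\sqrt{2(1+L)}.$$

*Proof.* Compare $U$ with $Y(p)=\sqrt w\langle G,p\rangle+|p|\langle G',p\rangle$, where $G,G'$ are independent standard Gaussian vectors. The linear terms have equal increment variances. For the quadratic terms,

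$$\sum_{i<j}(p_ip_j-\tilde p_i\tilde p_j)^2\le\tfrac12\big(|p|^4+|\tilde p|^4\big)-\langle p,\tilde p\rangle^2\le\big||p|p-|\tilde p|\tilde p\big|^2.$$

In the last step, the difference is at least $(|p||\tilde p|-\langle p,\tilde p\rangle)^2$. So Sudakov–Fernique applies.

Now $Y(p)\le T\sqrt{w+q}\max_i(G_i^2+G_i'^2)^{1/2}$. The variables $G_i^2+G_i'^2$ are exponential with mean two, so their maximum has mean at most $2(1+L)$. ∎

**Proof of Theorem 3.1.** *Bounds on $\Psi$.* Order the core so that $p_1\ge p_2\ge\cdots$, and put $z_j=(x_j^2+\sum_{i<j}x_{ij}^2)^{1/2}$. Admissibility and Cauchy–Schwarz give $\sum_{j\le l}z_j\le l$. Summation by parts then gives $\sum_jp_jz_j\le P$. Also $ax_j+\sum_{i<j}x_{ij}p_i\le\sigma z_j$. Therefore

$$V\le\sigma\Big(P+k-\sum_it_i\Big)\le(k-Q/2)\sqrt{a^2+Q}.\tag{6}$$

If $r\le1$, this is at most $ka(1-Q/2k)(1+Q/2k)\le ka$, and $m=0$ attains $ka$.

If $r>1$, then (2) gives $\Psi>ka$. Replacing $a^2$ by $k$ in (6) gives $\Psi\le k^{3/2}$. For $k\ge1$, take $x=0$, $m=\lceil k\rceil$ and $t_i=k/2m$. Then $p_i\ge3t_i/4$, so $Q\ge k/16$ and $V\ge k^{3/2}/8$.

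*Convergence.* Lemma A.3 gives the lower bound. For the upper bound, fix $\eta\in(0,1)$ and choose $M$ with $\sum_{m\le M}1/m\ge k/\eta$. Because $P\le k$, every allocation has some $m\le M$ for which its $m$-th largest activation is at most $\eta/m$. Let $A$ be its $m$ largest coordinates. The other activations have squared norm at most $q=k\eta/m$.

Round $t_A$ down to a grid of mesh $\eta/M$. By (3), this changes $U$ by at most $K\eta\Lambda$.

Now fix $A$ and a grid point. On the set where the other activations have squared norm at most $q$, the process $U'$ has variance at most $K\eta/m$. By Lemma A.4 and concentration, its supremum there is at most

$$\Big[\Big(k-\sum_{i\in A}t_i\Big)\sqrt{a^2+|p_A|^2}+K\sqrt\eta\Big]\Lambda,$$

except with probability $n^{-2m}$, for a suitable $K$. There are at most $n^m$ sets $A$ and boundedly many grid points. So w.h.p. the bound holds for all of them.

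By Lemma A.2(1), w.h.p. every pattern on at most $M$ skills becomes admissible after division by $\sqrt{1+\eta}$. Hence $\max U/\Lambda\le\Psi+K\sqrt\eta$ w.h.p. Let $\eta\downarrow0$. ∎

### A.4 Barriers between Cores

**Proof of Theorem 3.2(2).** Assume $r>1$ and write $\Psi=\Psi(k,a)$.

*Step 1: a marginal token is worth more than $a$.* By (2), there is $\varepsilon_0>0$ such that $\Psi(k',a)\ge k'a+2\varepsilon_0$ for all $k'\in[k-\varepsilon_0,k]$. By (6), every pair $(x,t)$ within $\varepsilon_0$ of such a supremum has $Q\ge q_0$, for some $q_0>0$.

Adding budget $\varepsilon$ raises $V$ by $\varepsilon\sqrt{a^2+Q}$. Hence

$$\Psi(k-\varepsilon,a)\le\Psi-\varepsilon\sqrt{a^2+q_0}\qquad(0<\varepsilon\le\varepsilon_0).$$

Since $|x_i|\le1$, the function $\Psi(k',\cdot)$ is $k'$-Lipschitz. We can therefore fix $0<\varepsilon<\min(\varepsilon_0,q_0/k)$ and $0<b<\varepsilon_0$ such that

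$$a\varepsilon+\varepsilon^2+\Psi(k-\varepsilon,a')\le\Psi-4b\qquad\text{whenever }a\le a'\le\sqrt{a^2+\varepsilon^2}.\tag{7}$$

*Step 2: a barrier surrounds every rare set.* Put $v=(a^2+k)k+k^2$ and $\delta=b^2/2v$. For fixed $M$, call a nonempty set $A$ *rare* if $|A|\le M$ and $I(A)\ge|A|-\delta$. We claim that w.h.p.

$$U(t)\le(\Psi-b)\Lambda\quad\text{whenever }A\text{ is rare and }\sum_{i\in A}t_i=\varepsilon.\tag{8}$$

Take a finite net of the possible $t_A$, fine enough that moving to the net changes $U$ by at most $b\Lambda$ under (3). Fix $A$ and a net point, and put $a'=(a^2+|p_A|^2)^{1/2}$.

By Theorem 3.1, the maximum of $U'$ in (5) has median $(\Psi(k-\varepsilon,a')+o(1))\Lambda$. The variances of $U'$ are at most $v$. So the maximum exceeds its median by $b\Lambda$ with probability at most $n^{-2\delta}$.

This event is independent of whether $A$ is rare. The expected number of rare sets is at most $n^{\delta+o(1)}$. Thus w.h.p. it occurs for no rare set and net point.

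By (3), $U_A\le(a\varepsilon+\varepsilon^2+o(1))\Lambda$. With (7), we obtain $U/\Lambda\le\Psi-2b+o(1)$, which proves (8).

*Step 3: many peaks lie behind these barriers.* Choose admissible $x$ on $[m]$ and feasible $t$ with $V(x,t)\ge\Psi-b/2$. Since $Q\ge q_0$ and $P\le k$, we may relabel so that $t_1\ge p_1\ge q_0/k>\varepsilon$.

Raise $x_1$ to its largest admissible value. This does not lower $V$, and afterwards $I_x(A)=|A|$ for some $A\ni1$. Use $M=m$ in Step 2.

Take $\lfloor n^\gamma\rfloor$ disjoint blocks of $\lfloor n^{1-\gamma}\rfloor$ skills. Apply Lemma A.3 within each block, where the scale $\Lambda$ becomes $(\sqrt{1-\gamma}+o(1))\Lambda$. Choose $\gamma$ and $\zeta$ small enough. With probability $1-o(1)$, a given block then supports an allocation that has utility above $(\Psi-b)\Lambda$ and puts total share above $\varepsilon$ on a rare set. By Markov's inequality, w.h.p. at least half the blocks succeed.

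The allocation from one block puts zero share on the rare set of another. By (8), these allocations lie in different connected components of $\{t\in\Delta:U>(\Psi-b)\Lambda\}$. Each component is relatively open, and $U$ equals $(\Psi-b)\Lambda$ on its relative boundary. So each contains a local maximizer, which is stable by Lemma A.1. This gives at least $n^{\gamma/2}$ stable equilibria. ∎

### A.5 Bounded Coalitions

**Proof of Theorem 3.4.** Give $m$ skills the equal share $t=k/m$. Put $p=1-e^{-t}$, $\sigma^2=a^2+mp^2$ and $s^2=a^2+2(m-1)p^2$. Then

$$e^{-2t}s^2-\sigma^2=\frac{ka^2}m(r-2)+O(m^{-2}).$$

For $r>2$ and large $m$, we can thus choose $\theta$ with $\sigma e^t/s^2<\theta<1/s$.

Take the pattern $x_i=\theta a$, $x_{ij}=2\theta p$. A subset of size $j$ has information $j\theta^2(a^2+2(j-1)p^2)\le j\theta^2s^2<j$. So the pattern is strictly admissible.

For a tuple with exactly this pattern, $g_i=\theta s^2\Lambda$ for every member. The equal allocation is stationary, with

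$$\lambda=\theta s^2e^{-t}\Lambda>\sigma\Lambda,\qquad H=(\lambda+2\theta pe^{-2t}\Lambda)I\succ0.$$

Its utility is $mp\theta(a^2+(m-1)p^2)\Lambda$. The coefficient of $\Lambda$ tends to $ka$ as $m\to\infty$. Fix $m$ so large that it is within $\varepsilon/2$ of $ka$.

Apply the implicit function theorem to $U/\Lambda$ on this face. There are $\zeta,\zeta'>0$, independent of $n$, such that every tuple with pattern within $\zeta$ of $x$ supports a stationary point with these properties:

- all $m$ shares are positive and $H\succ0$;
- $\lambda\ge(1+\zeta')\sigma\Lambda$, with $\sigma$ evaluated at that point;
- the utility is within $\varepsilon\Lambda$ of $ka\Lambda$.

This point depends only on effects inside the tuple. Given them, each outside $g_j$ is $N(0,\sigma^2)$. The probability that some outside $g_j$ reaches $\lambda$ is at most $n\bar\Phi((1+\zeta')\Lambda)\le n^{-2\zeta'}$.

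By Lemma A.2(2), there are $(1+o(1))\mathbb E\mathcal N$ matching tuples w.h.p. The expected number that can be invaded is $o(\mathbb E\mathcal N)$. The rest support distinct stable equilibria. ∎

### A.6 Counting Equilibria

By Lemma A.1, we may restrict to $a\Lambda/2\le\lambda\le2(a+k)\Lambda$ and $\sum_it_i=k$. For a support $S$ of size $m$, put

$$\xi=\lambda/\sigma,\qquad\theta=\lambda/\sigma^2,\qquad\rho=k/\sigma^2\le r,\qquad\kappa=2k+Q-k\rho.$$

At fixed $t$, the vector $g_S$ is centered Gaussian with covariance

$$\Gamma=\sigma^2I-2\operatorname{diag}(p_i^2)+pp^\top\succeq a^2I.$$

Let $\varphi_t$ be its density. The outside $g_j$ are independent $N(0,\sigma^2)$ variables, independent of $(u_S,\beta_S)$.

Apply the area formula to (4) for fixed $\beta_S$, and then average. The expected number of equilibria with $m$ survivors in our range is

$$e^km\binom nm\iint\Phi(\xi)^{n-m}\,\varphi_t(\lambda e^t)\,\mathbb E\big[|\det H|\ \big|\ g_S=\lambda e^t\big]\,d\lambda\,dt.\tag{9}$$

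The $t$-domain has volume $k^{m-1}/(m-1)!$. Conditions on $t$, $\lambda$ or $H$ can be imposed by inserting indicators.

**Lemma A.5 (density).** *We have $\varphi_t(\lambda e^t)\le K\sigma^{-m}\phi(\xi)^me^{-\xi^2\kappa/2}$.*

*Proof.* The eigenvalues of $\Gamma$ are at least $a^2$. By Weyl's inequality, their total deficit below $\sigma^2$ is at most $2Q$. Hence $\det\Gamma\ge e^{-2k/a^2}\sigma^{2m}$.

For $g=\lambda e^t$, use $g^\top\Gamma^{-1}g\ge2\theta\mathbf 1^\top g-\theta^2\mathbf 1^\top\Gamma\mathbf 1$. Here $\mathbf 1^\top g\ge\lambda(m+k+Q/2)$ and $\mathbf 1^\top\Gamma\mathbf 1\le m\sigma^2+k^2$. Thus $g^\top\Gamma^{-1}g\ge\xi^2(m+\kappa)$. ∎

**Lemma A.6 (conditional Hessian).** *Given $g_S=\lambda e^t$, the matrix $H$ has the law of $\lambda I-W+R$. Here $W$ is the compression to $\mathbf 1^\perp$ of an unconditioned copy of $\beta_S$, and*

$$\mathbb E\|R\|_F\le K\sqrt Q\,(\lambda+\sqrt m).$$

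*The whole matrix is a $\sqrt2$-Lipschitz function of a standard Gaussian vector, in Frobenius norm.*

*Proof.* Write $g_S=\mathcal AZ$, where $Z=(u_S/a,(\beta_{ij})_{i<j})$ is standard Gaussian. Conditioning replaces $Z$ by $Z+\mathcal A^\top h$, with $h=\Gamma^{-1}(\lambda e^t-\mathcal AZ)$. The linear part of this map is an orthogonal projection, and $D$ is a contraction. This gives the Lipschitz claim.

The conditioned interaction matrix is $\beta_S+\mathsf M(h)$, where

$$\mathsf M(h)=hp^\top+ph^\top-2\operatorname{diag}(h_ip_i),\qquad\|\mathsf M(h)\|_F\le2|h|\sqrt Q.$$

So $R$ is the compression of $(\beta_S-D\beta_SD)-D\mathsf M(h)D$. We bound three pieces.

First, the entries of $\beta_S-D\beta_SD$ are at most $(p_i+p_j)|\beta_{ij}|$ in absolute value. Its expected squared Frobenius norm is at most $4mQ$.

Second, $D\mathbf 1=\mathbf 1-p$, and compression removes $\mathbf 1$. So the compression of $D\mathsf M(\theta\mathbf 1)D$ has norm at most $2\theta(Q+\sqrt Q)\le K\lambda\sqrt Q$.

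Third, the $i$-th entry of $\lambda e^t-\theta\Gamma\mathbf 1$ is $\lambda(e^{t_i}-1)-\theta p_i(P-2p_i)$, of size at most $K\lambda p_i$. Also $\mathbb E|\Gamma^{-1}\mathcal AZ|^2=\operatorname{tr}\Gamma^{-1}\le m/a^2$. Hence $\mathbb E|h-\theta\mathbf 1|\le K(\lambda+\sqrt m)$, which bounds $\mathsf M(h-\theta\mathbf 1)$. ∎

Let $\nu$ be the semicircle law on $[-2,2]$, and put $\psi(s)=\int\log|1-\sqrt s\,x|\,d\nu(x)$. The classical logarithmic potential of $\nu$ gives

$$\psi(s)=\begin{cases}\log w+\dfrac{1-w}{2w},&s=w(1-w),\ \tfrac12\le w\le1,\\[2mm]\tfrac12\log s+\dfrac1{4s}-\tfrac12,&s\ge\tfrac14.\end{cases}$$

**Lemma A.7 (determinant).** *Let $\mathcal D^2=\mathbb E[(\det H)^2\mid g_S=\lambda e^t]$. Then $\mathcal D\le(K(\Lambda+\sqrt m))^m$. For fixed $K_0$, uniformly over $m\le K_0L$, $t$ and $\lambda$ in our range,*

$$\mathcal D\le\lambda^m\exp\big(m\psi(m/\lambda^2)+o(L)\big).$$

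*Proof.* The case $m=1$ is immediate. Otherwise $|\det H|\le(\|H\|_F/\sqrt{m-1})^{m-1}$. By Lemma A.6 and concentration, the $L^{2(m-1)}$ norm of $\|H\|_F$ is at most $K\sqrt m(\Lambda+\sqrt m)$. This proves the first bound.

For the second, fix $\eta>0$. Put $f(x)=\frac12\log(x^2+\eta^2)$ and $X=\operatorname{tr}f(H/\lambda)$, so that $|\det H|\le\lambda^{m-1}e^X$. By the Hoffman–Wielandt inequality, $\operatorname{tr}f$ is $\sqrt m/(2\eta)$-Lipschitz in Frobenius norm.

Since $\sqrt m/\lambda$ is bounded, concentration gives $\mathbb Ee^{2X}\le\exp(2\mathbb EX+O_\eta(1))$. Removing $R$ changes $\mathbb EX$ by $O_\eta(\sqrt L)$. Interlacing and Wigner's semicircle law give

$$\mathbb E\operatorname{tr}f(I-W/\lambda)=m\int f\big(1-x\sqrt m/\lambda\big)\,d\nu(x)+o(L).$$

The error is uniform because these test functions are uniformly Lipschitz, and bounded $m$ contributes $O_\eta(1)$. As $\eta\downarrow0$, the integral decreases to $\psi(m/\lambda^2)$. By Dini's theorem, the convergence is uniform for bounded $m/\lambda^2$. ∎

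Put $B(\xi)=\binom nm\Phi(\xi)^{n-m}\bar\Phi(\xi)^m\le1$. Mills' inequality gives $\phi(\xi)\le(\xi+\xi^{-1})\bar\Phi(\xi)$. By Lemma A.5, any region of $(t,\lambda)$ contributes to (9) at most

$$Km^2\Lambda\,\sup\ B(\xi)\,\frac{\big(k(\xi+\xi^{-1})/\sigma\big)^m}{m!}\,e^{-\xi^2\kappa/2}\,\mathcal D,\tag{10}$$

with the supremum taken over that region.

**Proof of Theorem 3.3(1).** By the first bound of Lemma A.7, (10) is at most $m^2n^K\big(K(L/m+\sqrt{L/m})\big)^m$. For large $K_0$, the sum over $m>K_0L$ tends to zero. ∎

From now on $m\le K_0L$. Put $\mu=m/(2kL)$ and define

$$F_\rho(\mu)=\mu\big(1-\log\mu+\psi(\rho\mu)\big)-1+\rho/2,$$

extended continuously to $\mu=0$. Recall that $\rho$ is a function of $Q$.

**Proposition A.8 (possible equilibria).** *Let $r<2$ and $\varepsilon>0$. W.h.p. every equilibrium satisfies $F_\rho(\mu)-Q/2k\ge-\varepsilon$.*

*Proof.* Here $\kappa\ge k(2-r)>0$. The first bound of Lemma A.7 makes (10) at most $L^K\sup B(\xi)e^{-\xi^2\kappa/2}(KL)^m/m!$. Fix a small $\eta>0$ and split the range of $\xi$.

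If $\xi^2\le2(1-\eta)L$, then $B(\xi)\le n^m\exp(-n^{\eta/2})$ for large $n$. The contribution is negligible.

If $\xi^2\ge2L$, then $B(\xi)\le1/m!$. Since $y^m/(m!)^2\le e^{2\sqrt y}$, the contribution is at most $e^{K\sqrt L}n^{-k(2-r)}$.

In the remaining band, use $B\le1$ and the second bound of Lemma A.7. We have $m/\lambda^2=\rho\mu(1+O(\eta))$ and

$$\frac{\big(k(\xi+\xi^{-1})\lambda/\sigma\big)^m}{m!}\le\frac{(k(2L+1))^m}{m!}\le Ke^{m(1-\log\mu)}.$$

Since $\kappa/2k=1-\rho/2+Q/2k$, the contribution is at most

$$\sup\ \exp\Big\{2kL\big[F_\rho(\mu)-Q/2k+o_\eta(1)+o(1)\big]\Big\},\tag{11}$$

where $o_\eta(1)\to0$ as $\eta\downarrow0$. Choose $\eta$ small in terms of $\varepsilon$, sum over the $O(L)$ values of $m$, and apply Markov's inequality. ∎

**Proof of Theorem 3.3(2)–(4).** The pair $(Q,\mu)$ ranges over a compact set on which $F_\rho(\mu)-Q/2k$ is continuous. By Proposition A.8, equilibria w.h.p. avoid any fixed closed set on which this function is negative.

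Part 2 follows from $F_\rho(0)\le-1+r/2<0$.

For $0<\rho\mu\le1/4$, let $z_-\le1/(2\rho)\le z_+$ be the roots of $z(1-\rho z)=\mu$. Put

$$J_\rho(z)=z-1-\mu\log z+\tfrac\rho2(1-z^2).$$

Substituting $w=1-\rho z_-$ in $\psi$ gives $F_\rho(\mu)=J_\rho(z_-)$. Since $zJ_\rho'(z)=z(1-\rho z)-\mu$, the point $z_-$ is the unique minimizer of $J_\rho$ on $(0,z_+]$.

Suppose $r\le1/2$. Then $1\le z_+$, so $F_\rho(\mu)\le J_\rho(1)=0$, with equality only for $\mu=1-\rho$. For $\rho\mu>1/4$, we have $\partial_\mu F_\rho=\frac12\log(\rho/\mu)<0$, so $F_\rho$ is negative there. Thus $F_\rho(\mu)-Q/2k$ is negative except at $(Q,\mu)=(0,1-r)$, where it vanishes. This proves part 3, and also shows that $Q\to0$ uniformly over equilibria.

Suppose $1/2<r<1$ and $\mu=1-r$. Then $\rho\mu\le1/4$. Put $z_0=(1-r)/r$, which is less than both $1$ and $1/(2\rho)$. For $\rho=r$, the two roots are $z_0$ and $1$. So for every $\rho\le r$,

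$$F_\rho(1-r)\le J_\rho(z_0)\le J_r(z_0)<J_r(1)=0.$$

Continuity gives part 4. ∎

**Proof of Theorem 3.2(1).** Let $r<1/2$ and fix a small $\eta>0$. By the preceding proofs, w.h.p. every equilibrium has $(Q,\mu)$ within $\eta$ of $(0,1-r)$ and $2(1-\eta)L\le\xi^2\le2L$.

We have $\mathbb E\lambda_{\max}(W)\le2\sqrt m$, by comparing $v^\top\beta_Sv$ with $2\langle G,v\rangle$ on the unit sphere. In the region above, Lemma A.6 therefore gives, under the conditional law,

$$\mathbb E\lambda_{\min}(H)\ge\Big[a\big(1-2\sqrt{r(1-r)}\big)-o_\eta(1)\Big]\Lambda\ge d\Lambda.$$

Here $d>0$ does not depend on $\eta$, once $\eta$ is small. By concentration, $H$ fails to be positive definite with conditional probability at most $n^{-d^2/2}$.

Insert the indicator of that failure in (9) and apply Cauchy–Schwarz. The bound (11) is multiplied by $n^{-d^2/4}$. Since $F_\rho(\mu)-Q/2k\le0$, the expected number of such equilibria is at most $n^{o_\eta(1)+o(1)-d^2/4}$. This tends to zero for small $\eta$. By Lemma A.1, w.h.p. every equilibrium is stable.

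The basins of these equilibria meet the interior of the simplex in disjoint, nonempty open sets. By Lemma A.1, they cover that interior. The interior is connected, so there is exactly one equilibrium. A global maximizer satisfies (1), so it is that equilibrium. ∎

## B Related Work

**Skill libraries under a context budget.** The utility, activation map and dynamics are due to Wei et al. (2026). Their ascent and capacity results hold for arbitrary fixed effects and unequal costs. Our narrower model yields the size of the capacity gain and the structure of the equilibria. Li (2026) reports an empirical transition in skill selection as libraries grow. That transition concerns selection errors by the language model, which are absent here.

**Random quadratic forms on a simplex.** Kingman (1988) and Pittel (2017) bound the supports of local maxima by $O(\sqrt n)$ for classes of random fitness matrices. X. Chen (2026) shows that the GOE optimum is a vertex w.h.p. Those models have no saturation. Here saturation competes with interaction, and this competition produces the thresholds at $r=1$ and $r=2$. We know of no earlier result giving either threshold.

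**Random ecosystems.** Diederich and Opper (1989) and Bunin (2017) predict a transition out of a unique-equilibrium phase by methods of statistical physics. Ros et al. (2022) count uninvadable equilibria with replicas, and Patil and Altieri (2026) study saturating mutualism. Akjouj et al. (2023) rigorously describe the symmetric Lotka–Volterra equilibrium under a spectral condition that makes the potential concave. In that setting, interactions shrink with the pool and a positive fraction of species is expected to survive. Here interactions do not shrink, and the survivors are a logarithmic number of extreme candidates.

**Trivial and rugged landscapes.** Counting critical points to show that a strong linear term simplifies a Gaussian landscape is an established method (Fyodorov and Le Doussal, 2013; Huang and Sellke, 2023; Montanari and Saeed, 2026). Appendix A.6 adapts it to a problem whose support is itself selected. The regularized determinant in Lemma A.7 follows the approach of Ben Arous et al. (2022). The barrier in Appendix A.4 is in the spirit of the overlap gap property (Gamarnik, 2021), and it produces exact local maxima.

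**Gaussian extremes.** The subset constraints defining admissible patterns have the form found in the nonhierarchical random energy model of Bolthausen and Kistler (2006). W.-K. Chen and Sen (2020) study Gaussian quadratic maxima over $\ell_p$ balls. Theorem 3.1 combines such subset constraints with a cloud term and an optimization over saturating shares.
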